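# Likelihood Ratios for Misspecified Block Models on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Block models for networks are compared by their likelihoods, but when the average degree is bounded little is known about how those likelihoods fluctuate. We give a limit theory which assumes neither that the blocks can be recovered nor that any fitted model is true. The graph comes from a kernel on countably many node types, bounded above and away from zero. The fitted models are ordinary or degree-corrected block models, with block proportions and affinities in a compact set of positive values.

For every such kernel, each subsequential limit of a centered log-likelihood, divided by $n^{1/2}$, is a convex function of Gaussian variables. It is Gaussian unless several phases of the fitted model coexist. Non-Gaussian limits occur but are not generic: after an arbitrarily small random perturbation of the kernel, the distance from the law of a rescaled log-likelihood ratio to a Gaussian tends to zero in probability.

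These results hold for any number of blocks if edges of every multiplicity occur at positive rates, however small. Without repeated edges they need a spectral condition. We verify it for all two-block models, and for certain assortative and disassortative families with any number of blocks.

## 1 Introduction

A common first step in describing a network is to sort its nodes into communities by fitting a stochastic block model (Holland et al., 1983) or its degree-corrected variant (Karrer & Newman, 2011). Different models find different communities, and the usual way to choose among them is by their log-likelihood ratio $\Lambda$. To interpret $\Lambda$, one has to know how much of it is noise.

Yan et al. (2014) raised this problem for sparse graphs. They argued that, in testing for degree correction, the $\chi^2$ calibration fails and $\Lambda$ is Gaussian with mean and variance proportional to the number of nodes $n$. Their derivation takes the ordinary model to be true, and assumes that both posteriors concentrate on one block assignment. At bounded degree the second assumption cannot hold literally, since a positive fraction of the nodes are isolated. Their broader aim was a general approach to model selection for sparse networks. For independent observations there is such a theory: under regularity conditions, the log-likelihood ratio of two distinguishable models is asymptotically Gaussian even if both are wrong (Vuong, 1989). We ask what replaces that theorem for sparse graphs.

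When the degree grows faster than $\log n$, the labels can be recovered and the likelihood behaves as if they were observed (Bickel et al., 2013). In that regime Wang & Bickel (2017) obtained a Gaussian limit for an underfitted block model. Mukherjee & Sen (2017) found detection thresholds for degree corrections, and Yanchenko et al. (2026) compare network models by universal inference; neither approach needs the law of $\Lambda$. At bounded degree, Mossel et al. (2015) analyzed the likelihood ratio of a fixed symmetric model against the Erdős–Rényi graph below the detectability threshold.

In general the log-likelihood is the free energy of a disordered spin system. Central limit theorems for related quantities on sparse graphs have been proved when the effect of an edge can be approximated locally (Cao, 2021), and for the Ising ferromagnet by using its positive correlations (Coja-Oghlan et al., 2026). Chen et al. (2017) treat fully connected spin glasses in a field. A misspecified block model need not have local or monotone structure, and assortative models fall outside the interpolation method of Bayati et al. (2013).

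We prove two theorems, for positive bounded kernels and compact sets of positive block parameters. Theorem 1 shows that, whatever the kernel, every limit of a centered and rescaled log-likelihood is a convex function of Gaussians, with slopes given by the phases of the fitted model. Theorem 2 is an analogue of Vuong's theorem: for a randomly perturbed kernel, log-likelihood ratios are asymptotically Gaussian, in probability over the perturbation. For graphs without repeated edges, both theorems need the condition stated in §3, which always holds for two blocks. Neither assumes replica symmetry or correlation decay, or even that the mean log-likelihood per node converges.

The proofs have three steps. First, on the scale $n^{1/2}$ the log-likelihood is a function of the counts of small trees in the graph. Second, its derivatives with respect to those counts are determined by the local statistics of a single posterior draw. Third, for a generic kernel, the derivatives of the mean log-likelihood with respect to the kernel determine all of these derivatives.

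The first step adapts the orthogonal decompositions of Janson (1994). The second uses cavity distributions in the manner of Aizenman et al. (2003) and Panchenko (2013). That Gaussian fluctuations of the disorder choose among coexisting phases is familiar from the mean-field random-field model (Külske, 1997). That differentiability yields generic uniqueness is classical for lattice gases (Israel, 1979).

## 2 Sparse Graphs and Fitted Block Models

### 2.1 The True Graph

Each node $u\in\{1,\dots,n\}$ has a hidden type $x_u$. The types are independent draws from a distribution $p$ with positive masses on either a finite initial segment of the positive integers or all of them.

Nodes are joined by *links*, and a link of multiplicity $j$ counts as $j$ parallel edges. We allow two cases.

- With *single links*, only $j=1$ occurs, and we put $q_1=1$.
- With *repeated links*, every $j\ge1$ occurs, with a fixed rate factor $q_j>0$ that decays at least exponentially in $j$.

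A *kernel* is a function $W(y,y',j)$, symmetric in the types $y,y'$, with $0<\inf W\le\sup W<\infty$. For $e=(uv,j)$ with $u<v$, let $B_e$ be the number of links of multiplicity $j$ between $u$ and $v$. Given the types, these are independent, with
$$
B_e\sim\mathrm{Poi}(\bar B_e),\qquad \bar B_e=q_jW(x_u,x_v,j)/n .
$$
We write $G=(x,B)$. Only the adjacency matrix $A_{uv}=\sum_j jB_{uv,j}$ is observed. Its degrees are $d_u$ and its number of edges is $m$.

With single links this is the Poisson form of the inhomogeneous random graph of Bollobás et al. (2007). It includes the sparse block models with positive affinities, and their degree-corrected versions with countably many degree parameters bounded above and away from zero.

### 2.2 The Ordinary and Degree-Corrected Likelihoods

A fitted model has $k$ blocks, which need bear no relation to the types. Its block probabilities $\gamma$ and symmetric affinity matrix $\omega$ range over a compact set $\Theta$ on which all their entries are positive. For an assignment $g\in\{1,\dots,k\}^n$ and degree parameters $\theta_u\ge0$, the complete-data likelihood is
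$$
P(A,g;\gamma,\omega,\theta)=\prod_u\gamma_{g_u}\prod_{u<v}(\theta_u\theta_v\omega_{g_ug_v})^{A_{uv}}\exp\Big(-\frac1{2n}\sum_{u,v}\theta_u\theta_v\omega_{g_ug_v}\Big).
$$
As in Karrer & Newman (2011), the last sum includes $u=v$. We have dropped the factor $n^{-m}/\prod A_{uv}!$, which all models share. The ordinary and degree-corrected log-likelihoods are
$$
L_0=\sup_{\Theta}\log\sum_gP(A,g;\gamma,\omega,1),\qquad
L_1=\sup_{\Theta,\,\beta,\,\theta}\log\sum_gP\{A,g;\gamma,(\beta_r\beta_s\omega_{rs}),\theta\}.
$$
The block scales $\beta_r>0$ are left free because, for a given assignment, they can be absorbed into $\theta$.

Both have a common form. Let $\nu=\nu(A,g)$ list the block sizes $\nu_r$ and the numbers of edges $\nu_{rs}$ between blocks $r\le s$, each divided by $n$. Put $\nu_{sr}=\nu_{rs}$ and $\kappa_r=2\nu_{rr}+\sum_{s\ne r}\nu_{rs}$. For the ordinary model let $\eta=(\gamma,\omega)$ and
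$$
H(\eta,\nu)=\sum_r\nu_r\log\gamma_r+\sum_{r\le s}\nu_{rs}\log\omega_{rs}-\frac12\sum_{r,s}\omega_{rs}\nu_r\nu_s. \tag{1}
$$
For the degree-corrected model let $\eta=(\gamma,\omega,\beta)$ and
$$
H(\eta,\nu)=\sum_r\nu_r\log\gamma_r+\sum_{r\le s}\nu_{rs}\log(\beta_r\beta_s\omega_{rs})-\frac12\sum_{r,s}\beta_r\beta_s\omega_{rs}\kappa_r\kappa_s. \tag{2}
$$
Choose $C_0$ so large that $m/n\in[2/C_0,C_0/2]$ outside an event of exponentially small probability. We cut $H$ off smoothly where $m/n>C_0$, so that it has bounded first and second derivatives.

**Lemma 1.** *For either model there is a compact set of values of $\eta$, with a $1/n$-net $\mathcal E_n$ of polynomial size, such that the free energy*
$$
F=\log\sum_{\eta\in\mathcal E_n}\sum_g\exp[nH\{\eta,\nu(A,g)\}] \tag{3}
$$
*satisfies, respectively,*
$$
L_0=F+O(\log n),\qquad L_1=\sum_ud_u\log d_u+F+O(\log n),
$$
*with errors measured in $L^2$. The same $F$ serves for all kernels with common upper and lower bounds.*

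The proof is in Appendix A. The terms of (3), normalized, define a Gibbs distribution on pairs $(\eta,g)$.

## 3 Phases

A fitted model may have several essentially different ways of explaining a graph. We tell them apart by how they label small neighborhoods.

A *pattern* $S$ consists of a forest on $\{1,\dots,\ell\}$ with a multiplicity on each link, together with a type $\xi_v$ and a finite multiset $b_v$ of pairs $(y,j)$ for each node $v$. A *copy* of $S$ in $G$ is an injection of its nodes under which:

- the types agree;
- the links inside the image are exactly those of the forest;
- the links from the image of $v$ to the outside have the far-end types and multiplicities listed in $b_v$.

A node lies in boundedly many copies of a given connected pattern, because every node of a copy has a prescribed degree.

The *profile* $\alpha=\alpha(G,\eta,g)$ records $\eta$ and the vector $\nu$, with coordinates truncated at $2C_0$. It also records, for each connected pattern and each labeling of its nodes by blocks, the number of copies so labeled by $g$, divided by $n$. Profiles lie in a fixed compact product space. We metrize it by adding to $|\eta-\eta'|+|\nu-\nu'|$ a weighted sum of the absolute differences of the other coordinates. With weights that decrease fast enough, adding a link of multiplicity $j$ moves the profile by at most $Cj/n$. Changing the type or block of an isolated node moves it by at most $C/n$.

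For a point $a$ of this space, put
$$
F^a=\log\sum_{\eta,g}\exp\{nH-n\,\mathrm{dist}(\alpha,a)\},\qquad I_n(a)=n^{-1}E(F-F^a).
$$
The functions $I_n\ge0$ are uniformly bounded and 1-Lipschitz. Every sequence of values of $n$ therefore has a subsequence along which they converge uniformly, to $I$ say. The *phases* along that subsequence are the zeros of $I$. They are the profiles near which the model attains its full likelihood up to a factor $e^{o(n)}$.

A phase has effective node and edge weights
$$
\tilde\gamma_r=\exp(\partial H/\partial\nu_r),\qquad\tilde\omega_{rs}=\exp(\partial H/\partial\nu_{rs}),
$$
evaluated at its own $(\eta,\nu)$. Let $M_{rs}=(\tilde\gamma_r\tilde\gamma_s)^{1/2}\tilde\omega_{rs}$, and let its eigenvalues be $\lambda_i$, with $\lambda_1$ the largest. The phase is *regular* if at least one of the following holds:

- (R1) $M(M^2)^t$ has positive entries for every real $t\ge0$;
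- (R2) the logarithms of the distinct numbers $(\lambda_i/\lambda_1)^2$ lying in $(0,1)$ are linearly independent over the rationals.

**Condition R.** *Either links are repeated, or all phases, along all subsequences, are regular.*

Lebesgue-almost every symmetric matrix satisfies (R2). The next result verifies the condition without any knowledge of the phases.

**Proposition 1.** *Condition R holds for every kernel if each $\omega$ allowed by $\Theta$ either (a) has exactly one positive eigenvalue, or (b) is positive definite and has an inverse with nonpositive off-diagonal entries. In particular, it always holds when $k\le2$.*

*Proof.* By (1) and (2), $M=D\omega D$ for a positive diagonal matrix $D$. So $M$ inherits (a) or (b).

Under (a), write $M/\lambda_1=\phi\phi^{\mathsf T}-N$, where $\phi$ is the unit Perron vector. The matrix $N$ is positive semidefinite with norm below one, and $N_{rr}<\phi_r^2$ because $M_{rr}>0$. Hence
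$$
|(N^{1+2t})_{rs}|\le(N_{rr}N_{ss})^{1/2}<\phi_r\phi_s .
$$
Since $M(M^2)^t$ is a positive multiple of $\phi\phi^{\mathsf T}-N^{1+2t}$, (R1) holds.

Under (b), $M^{-1}$ is a positive multiple of $\mathrm{Id}-N$, where $N$ has nonnegative entries and norm below one. The binomial series shows that $M^{2t}$ has nonnegative entries and a positive diagonal, so (R1) holds again.

A positive symmetric $2\times2$ matrix satisfies (a) if its determinant is nonpositive, and (b) otherwise. ∎

For any $k$, the proposition covers models with one between-block affinity whose within-block affinities are either all larger or all smaller than it.

## 4 Model Selection

### 4.1 The Log-Likelihood under an Arbitrary Kernel

We first describe the Gaussian variables that drive the fluctuations. Let $\chi_1,\chi_2,\dots$ be an orthonormal basis of the mean-zero functions in $L^2(p)$. Choose it so that $1,\chi_1,\dots,\chi_y$ span the functions that are constant on the types above $y$. Each $\chi$ gives a variable $\zeta=\chi(x_1)$.

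Next take one representative $T$, on the nodes $1,\dots,\ell$, of each isomorphism class of trees with $\ell\ge2$ nodes, node types $\xi$ and link multiplicities. It gives a variable
$$
\zeta=\mathrm{const}\times 1\{(x_1,\dots,x_\ell)=\xi\}\prod_{e\in T}(B_e-\bar B_e). \tag{4}
$$
Enumerate all these variables as $\zeta_1,\zeta_2,\dots$, and put
$$
Z_{n,i}=n^{-1/2}\sum_\iota\zeta_i\circ\iota ,
$$
summing over all injective placements $\iota$ of the nodes. The constant in (4) makes the limiting variance one. Appendix B shows that $Z_n=(Z_{n,i})$ converges in distribution to a sequence $Z$ of independent standard Gaussians.

Gradients of functions of $Z$ are understood in the Gaussian Sobolev sense. We call $\Phi(Z)$ *convex* if it is an $L^2$ limit of convex functions of finitely many coordinates (compare Feyel & Üstünel, 2000).

**Theorem 1.** *Fix a kernel and finitely many fitted models as in §2, each satisfying Condition R. Let $L$ denote the log-likelihood of any one of them. Every sequence of values of $n$ has a subsequence along which*
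$$
n^{-1/2}(L-EL)\to\Phi(Z)
$$
*in distribution, jointly over the models and jointly with $Z_n\to Z$, and with convergence of second moments. For each model, every phase $a$ has a slope $c(a)=\{c_i(a)\}$, unchanged by relabeling the blocks, and the following hold.*

*(i) $\Phi$ is convex, and $\nabla\Phi(Z)$ is almost surely the slope of some phase. The variable $\Phi(Z)$ has the law of $\psi(Z_1)$ for a convex nondecreasing function $\psi$.*

*(ii) If there are finitely or countably many distinct slopes, then*
$$
\Phi(Z)=\max_c\{\tau_c+\langle c,Z\rangle\},
$$
*where $c$ runs over a set of square-summable slopes and the $\tau_c$ are constants.*

*(iii) If all phases have the same slope $c$, then $\Phi(Z)=\langle c,Z\rangle\sim N(0,\|c\|^2)$. This holds in particular if the phase is unique up to relabeling.*

Every limit of a centered and rescaled log-likelihood ratio is thus a difference of two convex functions of the same Gaussian sequence. Uniqueness of the phase concerns only the local frequencies in one draw from the Gibbs distribution. It allows that distribution to be spread over very many unrelated assignments.

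### 4.2 The Log-Likelihood Ratio under a Generic Kernel

We use the notion of genericity behind prevalence (Hunt et al., 1992): a property should hold after a small random perturbation of any starting point. Let $W^0$ be any kernel on infinitely many types. A kernel on finitely many types can be put in this form by splitting each type. Fix any $\epsilon>0$ and set
$$
W(y,y',j)=W^0(y,y',j)+\epsilon V(y,y',j), \tag{5}
$$
where $V$ is symmetric in $y,y'$ and otherwise has independent entries, uniform on $[0,1]$. The kernel is drawn once, and all laws and moments of log-likelihoods are conditional on it.

**Theorem 2.** *Let $W$ be as in (5). Take finitely many fitted models as in §2, each satisfying Condition R for almost every $V$. Then the Lévy–Prokhorov distance between the joint law of their variables $n^{-1/2}(L-EL)$ and the centered Gaussian law with the same covariance tends to zero in probability over $V$. The same holds for $n^{-1/2}(\Lambda-E\Lambda)$, where $\Lambda$ is the log-likelihood ratio of any two of the models.*

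The models need not be nested or have the same number of blocks. The variance may vanish in the limit, as it does when the models coincide. Theorems 1 and 2 are proved in Appendices B–E.

## 5 Two Examples

The first example is the comparison studied by Yan et al. (2014), whose simulations and applications all use two blocks.

**Corollary 1.** *Let $\Lambda=L_1-L_0$ compare a degree-corrected model with an ordinary model, both as in §2. Suppose that links are repeated, or that both models satisfy the hypothesis of Proposition 1, as two-block models do. For every kernel,*
$$
0<\liminf n^{-1}\mathrm{var}(\Lambda)\le\limsup n^{-1}\mathrm{var}(\Lambda)<\infty .
$$
*For $W$ as in (5), in probability over $V$,*
$$
\sup_t\Big|\Pr\Big\{\frac{\Lambda-E\Lambda}{\mathrm{var}(\Lambda)^{1/2}}\le t\Big\}-\Pr(Z_1\le t)\Big|\to0 .
$$

In this generic sense, the Gaussian shape proposed by Yan et al. holds without concentration of the posteriors and without either model being true. The mean and variance then determine, asymptotically, the probability that any deterministic threshold selects degree correction. Given a fixed number $J\ge2$ of independent networks of the same size and kernel, the Student interval with $J-1$ degrees of freedom has asymptotically exact coverage for $E\Lambda$, in the same sense.

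The second example shows that some kernels must be excluded. Fit an ordinary one-block model whose affinity is one of two values $\omega\ne\omega'$, so that
$$
L_0=\max(m\log\omega-n\omega/2,\;m\log\omega'-n\omega'/2).
$$
Take single links and the constant kernel $W=(\omega'-\omega)/(\log\omega'-\log\omega)$. Then $m$ is Poisson with mean $(n-1)W/2$, and the means of the two terms differ by $O(1)$. The limit of $n^{-1/2}(L_0-EL_0)$ is $(W/2)^{1/2}\max(Z_1\log\omega,Z_1\log\omega')$ minus its mean. This has the form in Theorem 1(ii), and is not Gaussian.

## 6 Conclusion

The shape of the distribution of a block-model likelihood on a sparse graph can be found without solving the model. In the setting of §2, and under Condition R, the only obstacle to a Gaussian limit is the coexistence of phases with different slopes. A small random change of the kernel removes that obstacle.

Three questions remain. We have not removed Condition R for unrestricted models with $k\ge3$ and single links. For a prescribed kernel, such as an exact block-model null, Theorem 1 gives the form of the limit but does not decide whether phases coexist. Finally, we give no formula for $E\Lambda$, and we show that $\mathrm{var}(\Lambda)/n$ converges only along subsequences.

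## Appendix A. Reduction to a Free Energy

*Proof of Lemma 1.* All quantities involved are $O\{(n+m)^2\}$, so we may work on the event $m/n\in[1/C_0,C_0]$. Since $H$ is Lipschitz in $\eta$ and the net has polynomial size, both
$$
\max_\eta\log\sum_ge^{nH}\quad\text{and}\quad\log\sum_g\max_\eta e^{nH} \tag{6}
$$
are within $O(\log n)$ of $F$. For the ordinary model, the first of these is $L_0$.

For the degree-corrected model, fix $g,\gamma,\omega$ and put $\vartheta_u=\theta_u\beta_{g_u}$. We must maximize
$$
\sum_ud_u\log\vartheta_u-\frac1{2n}\sum_{u,v}\omega_{g_ug_v}\vartheta_u\vartheta_v .
$$
A maximum exists, and there $\vartheta_u=d_u\beta^*_{g_u}$, where $1/\beta^*_r=n^{-1}\sum_v\omega_{rg_v}\vartheta_v$. Summing these equations gives $n^{-1}\sum_{u,v}\omega_{g_ug_v}\vartheta_u\vartheta_v=2m$. So the average of the $\vartheta_u$ is bounded above and away from zero, and $\beta^*$ lies in a fixed compact box of positive vectors.

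Let $\eta$ range over the product of $\Theta$ and this box. Taking $\theta_u=d_u$ bounds $L_1-\sum d_u\log d_u$ below by the first quantity in (6). Maximizing each summand separately bounds it above by the second. ∎

## Appendix B. Lipschitz Statistics and Tree Counts

Write $\Delta_eU(G)=U(G+e)-U(G)$. For a multiset $T$ of links, let $\Delta^T=\prod_{e\in T}\Delta_e$. Call a sequence of statistics $U=U_n(G)$ *Lipschitz* if:

- it is invariant under permutations of the nodes;
- $|\Delta_eU|\le Cj$ for links of multiplicity $j$;
- changing the type of an isolated node changes it by at most $C$.

Both $F$ and $F^a$ are Lipschitz.

Put $X_n=n^{-1/2}(U-EU)$. We say that $U$ *has limit* $\Phi$ if, for each $\epsilon>0$, some polynomial $\Pi$ satisfies $\|\Phi(Z)-\Pi(Z)\|_2<\epsilon$ and $\limsup\|X_n-\Pi(Z_n)\|_2<\epsilon$. By part (a) below, statistics that have limits converge jointly in distribution and in second moments.

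Let $G^\circ$ be $G$ with node 1 isolated and given type 1. If $\zeta_i=\chi(x_1)$, put
$$
D_iU=\chi(x_1)\{U(G)-U(G^\circ)\}.
$$
If $\zeta_i$ is given by (4), obtain $D_iU$ from it by replacing $\prod_{e\in T}(B_e-\bar B_e)$ with $\prod_{e\in T}(n\bar B_e)\,\Delta^TU$.

A *tilt* is a variable $Q=Q_0(Z_n)$, where $Q_0\ge0$ is a bounded continuous function of finitely many coordinates and $EQ_0(Z)=1$.

**Lemma 2.** *(a) $Z_n\to Z$ in distribution, with all mixed moments.*

*(b) A Lipschitz statistic has variance $O(n)$. Any sequence of values of $n$ has a subsequence along which the statistic has a limit $\Phi$, and $E\|\nabla\Phi\|^2<\infty$.*

*(c) Along that subsequence, $E(Q\,D_iU)\to E\{Q_0(Z)\,\partial_i\Phi(Z)\}$ for every tilt.*

*Proof.* (a) For a finite multiset $K=\{i_1,\dots,i_j\}$, let
$$
Y_{n,K}=n^{-j/2}\sum\prod_{l\le j}\zeta_{i_l}\circ\iota_l ,
$$
where the sum is over placements with disjoint images. Expand a mixed moment of these variables with $J$ factors $\zeta$ in all, and group the factors into clusters connected through shared nodes.

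Different clusters are independent, and a cluster with one factor has mean zero. A cluster on $v$ nodes involves at least $v-1$ distinct links, so its expectation is $O(n^{1-v})$. Terms with $J'$ clusters therefore contribute $O(n^{J'-J/2})$, and only pairings survive in the limit. A pair with indices $i,i'$ contributes $1\{i=i'\}$, and two factors of the same $Y_{n,K}$ cannot be paired.

This is Wick's rule for the Hermite products $\mathrm{He}_K(Z)=\prod_i\mathrm{He}_{K_i}(Z_i)$, where $K_i$ is the multiplicity of $i$ in $K$. It proves (a), and also
$$
\|Y_{n,K}-\mathrm{He}_K(Z_n)\|_2\to0. \tag{7}
$$

(b) Given the types, expand $U$ in products of Charlier polynomials in the $B_e$, indexed by multisets $T$ of links. Expand each coefficient in type indicators at the nodes touched by $T$, and in the basis $1,\chi_1,\chi_2,\dots$ at the other nodes. This is an orthogonal expansion. Let $U_{T,\mathcal J}$ be the part in which $\mathcal J$ is the set of nodes carrying a factor $\chi$. Write $|T|$ for the number of links in $T$, and $v(T)$ for the number of nodes they touch. Then
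$$
\sum_{T,\mathcal J}|T|\,\|U_{T,\mathcal J}\|_2^2=\sum_eE\{\bar B_e(\Delta_eU)^2\}\le Cn, \tag{8}
$$
$$
\sum_{T,\mathcal J}\{v(T)+|\mathcal J|\}\|U_{T,\mathcal J}\|_2^2=\sum_u\|U-E(U\mid G-u)\|_2^2\le n\|U(G)-U(G^\circ)\|_2^2\le Cn. \tag{9}
$$
Here $G-u$ omits node $u$ and its links. So the variance is $O(n)$, and the terms with $|T|+|\mathcal J|>\ell$ have total squared norm at most $Cn/\ell$.

Fix $\ell$. The terms in which a given $T_0$ is a connected component of $T$ lie in the range of the projection onto the Charlier product indexed by $T_0$. By Poisson summation by parts, their total squared norm is at most
$$
E\Big\{\prod_{e\in T_0}\bar B_e\,(\Delta^{T_0}U)^2\Big\}\le C_\ell\,n^{-|T_0|}\prod_{e\in T_0}j(e)^2q_{j(e)}, \tag{10}
$$
where $j(e)$ is the multiplicity of $e$. Unless $T_0$ is a tree, $|T_0|\ge v(T_0)$. Summing (10) over placements and multiplicities shows that the remaining terms with a component other than a tree contribute $O_\ell(1)$.

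We can also truncate types and multiplicities at a level $y_0$. Fixing the types on $T_0$ multiplies the bound (10) by their probability. Tree components that involve a type or multiplicity above $y_0$ therefore contribute at most $C_\ell n$ times the tail of a convergent series. Moreover $E(U\mid x_1,G-1)-U(G^\circ)$ is bounded. By the choice of basis, terms with a factor $\chi_y$ with $y>y_0$ therefore contribute at most $Cn\sum_{y>y_0}p_y$.

By permutation invariance, what remains lies in the span of a fixed finite set of the $Y_{n,K}$. These variables are orthogonal, and their norms have positive limits. Pass to a subsequence along which every $E(X_nY_{n,K})$ converges. By (7), $U$ has a limit $\Phi$, with
$$
E(\Phi\,\mathrm{He}_K)=\lim E(X_nY_{n,K}).
$$
The degree of $\mathrm{He}_K$ is at most the number of nodes involved, so (9) and Fatou's lemma give $E\|\nabla\Phi\|^2<\infty$.

(c) Suppose that $\zeta_i$ involves the nodes $1,\dots,\ell$. Let $Y'_{n,K}$ omit from $Y_{n,K}$ the placements that touch them. By orthogonality, $\|Y'_{n,K}-Y_{n,K}\|_2\to0$. Exchangeability gives
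$$
E(X_nY_{n,K\cup\{i\}})=\{1+o(1)\}\,E(D_iU\;Y'_{n,K}). \tag{11}
$$
For a tree, this uses the Poisson identity $E\{(B_e-\bar B_e)U\mid x\}=\bar B_eE(\Delta_eU\mid x)$ once for each link. For $\zeta_i=\chi(x_1)$, it uses the independence of $U(G^\circ)Y'_{n,K}$ from $x_1$.

Gaussian integration by parts gives $E(\Phi\,\mathrm{He}_{K\cup\{i\}})=E(\partial_i\Phi\,\mathrm{He}_K)$. All moments of $D_iU$ are bounded. So any subsequential limit $(D,Z)$ of $(D_iU,Z_n)$ satisfies $E(D\,\mathrm{He}_K)=E(\partial_i\Phi\,\mathrm{He}_K)$ for every $K$. Hence $E(D\mid Z)=\partial_i\Phi(Z)$, which proves (c). ∎

## Appendix C. The Value of a Link in a Phase

### C.1 Planting a Pattern

Let $P_y$ be the law of a Poisson multiset of pairs $(y',j)$ with intensities $p_{y'}q_jW(y,y',j)$. This is the limiting law of the links at a node of type $y$.

For a pattern $S$ on $\{1,\dots,\ell\}$, construct $G^S$ as follows. Delete all links at these nodes, give them the types $\xi$, and insert the forest. Then, for each $(y,j)$ in $b_v$, join $v$ by a link of multiplicity $j$ to a uniformly chosen node $u>\ell$ of type $y$. Such nodes exist with probability tending to one.

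Up to $o(1)$ in total variation, $G^S$ is $G$ conditioned on the identity being a copy of $S$. Indeed, the conditioning gives exactly this construction, except that it reweights the types of the other nodes. The weight is a bounded function of their empirical distribution and converges in probability to a positive constant.

The same calculation shows that the number $N_S$ of copies of a connected pattern has $EN_S/n\to\pi_S>0$. Since $N_S$ is Lipschitz, $N_S/n\to\pi_S$ in probability. If $S$ has $J$ components, only $O(n^{J-1})$ tuples of their copies overlap or touch. Hence $N_S/EN_S\to1$ in $L^1$ for every pattern. Conditioning a uniformly random injection to be a copy multiplies the law of $G$ by this ratio. This proves the following fact.

**(P)** *Up to isomorphism, $G^S$ with its planted copy is within $o(1)$ in total variation of $G$ with independent, uniformly chosen copies of the components of $S$.*

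The terms of $Z_{n,i}$ that involve a given node have absolute sum $O_P(n^{-1/2})$. By (P), the same is true for a planted node of $G^S$. Planting therefore changes a tilt by $o_P(1)$, and we may evaluate the tilt on either graph.

For a link $e$ of $S$, write $U[S,e]=U(G^S)-U(G^S-e)$. Note that $G^S-e=G^{S-e}$.

**Lemma 3.** *For each $i$ there are constants $\varpi_i(S,e)$, indexed by connected patterns and their links, with $\sum|\varpi_i(S,e)|\,j(e)<\infty$ and the following property. Let $U$ be Lipschitz, and suppose that changing the type of an isolated node changes it by at most $\delta$. Then, for every tilt,*
$$
E(Q\,D_iU)=\sum_{S,e}\varpi_i(S,e)\,E(Q\,U[S,e])+O_i(\delta)+o(1),
$$
*where the constant in $O_i(\delta)$ does not depend on the tilt.*

*Proof.* For a tree $T$, fix one of its links $e$. Then $\Delta^TU$ is a signed sum, over $T'\subseteq T-e$, of the differences $U(G+T'+e)-U(G+T')$. With probability tending to one, $G$ has no link among the nodes of $T$. Their outside links are asymptotically independent, with laws $P_{\xi_v}$. Given these multisets, $G+T'+e$ is a planted graph up to $o(1)$ in total variation. By (P), we may forget the components that do not contain $e$.

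For $\zeta_i=\chi(x_1)$, condition on the pattern formed by node 1 and its neighbors. With probability tending to one it is a star. Deleting its links one at a time produces differences $U[S,e]$ for forests $S$, and we again forget the other components. Resetting the type of node 1 then costs at most $\delta$.

In both cases the coefficients come from limiting probabilities with bounded factors. The summability follows from $\sum_jjq_j<\infty$. ∎

### C.2 The Cavity Calculation

We hold the model near a phase $a$ with a weak penalty. For $0<\delta\le1$, put
$$
F^{a,\delta}=\log\sum_{\eta,g}\exp\big[nH-\delta n\{\mathrm{dist}(\alpha,a)-\delta\}_+\big].
$$
This statistic is Lipschitz uniformly in $\delta$, and the type of an isolated node affects it by $O(\delta)$. Since $F^a\le F^{a,\delta}\le F$,
$$
0\le E(F-F^{a,\delta})=o(n). \tag{12}
$$
Here and below, $n$ runs along the subsequence that defines the phases.

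**Lemma 4.** *Assume Condition R at the kernel $W$. For each phase $a$, connected pattern $S$ and link $e$ of $S$, there is a number $\Gamma(a;S,e)$, of size at most $Cj(e)$, such that*
$$
\lim_{\delta\to0}\ \sup_{W',\,Q}\ \limsup_n\big|E_{W'}(Q\,F^{a,\delta}[S,e])-\Gamma(a;S,e)\big|=0. \tag{13}
$$
*The supremum is over kernels with $\sup|W'-W|\le\delta^3$ and over their tilts. Moreover:*

*(a) $\Gamma$ is continuous in $a$ and unchanged by relabeling the blocks.*

*(b) $\Gamma$ does not depend on the types $\xi_v$ of the nodes of $S$.*

*(c) Suppose that $b_v$ contains $(y,j)$. Let $S^b$ be the pattern in which that element is replaced by a new leaf of type $y$, joined to $v$ with multiplicity $j$ and having outside links $b$. Then*
$$
\Gamma(a;S,e)=\sum_bP_y(b)\,\Gamma(a;S^b,e).
$$

*Proof. Step 1: localization.* The graphs for $W$ and $W'$ can be coupled to differ by $O(\delta^3n)$ edges in expectation. By (12) and the variance bound, under $W'$ we have $F-F^{a,\delta}\le C\delta^3n$ with probability tending to one. The penalized Gibbs probability that $\mathrm{dist}(\alpha,a)>2\delta$ is at most
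$$
\exp(F-F^{a,\delta}-\delta^2n).
$$
For small $\delta$ this tends to zero in probability. By (P), the same holds in every planted graph.

*Step 2: equations for the cavity distribution.* Let $e$ join $u$ and $v$. Let $\mu_n=(\mu_{n,rs})$ be the penalized Gibbs distribution of $(g_u,g_v)$ in $G^{S-e}$. These nodes have prescribed degrees, so changing their blocks changes a Gibbs weight by a bounded factor. Hence $\mu_{n,rs}\ge c_S>0$, uniformly in $a$, $\delta$ and $n$.

A *gadget* $R$ is a finite tree whose nodes are $u$, $v$, and possibly some new nodes of type 1 with no outside links. Replacing $e$ by $R$ gives a connected pattern $S_R$. The weight of the gadget is the matrix
$$
\Psi^R_{rs}=\sum_{g:\,g_u=r,\,g_v=s}\ \prod_{w\ \mathrm{new}}\tilde\gamma_{g_w}\prod_{(ww',j)\in R}(\tilde\omega_{g_wg_{w'}})^j ,
$$
where $g$ runs over labelings of $R$.

In $G^{S-e}$, choose the new nodes at random among the other isolated nodes of type 1, and insert $R$. Apply (P) to the forest consisting of $S-e$ and these isolated nodes. It shows that the result is $G^{S_R}$, up to isomorphism and $o(1)$ in total variation.

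Consider a configuration within $2\delta$ of $a$. Relabeling the chosen isolated nodes, or inserting the links of $R$, changes its weight by the corresponding factors $\tilde\gamma$ and $\tilde\omega$, up to $\exp\{O_R(\delta)+o(1)\}$. This is because $H$ has bounded second derivatives and the penalty has slope $\delta$. For every other configuration the change is by a bounded factor, and Step 1 makes those configurations negligible. After the insertion, the distribution of $(g_u,g_v)$ is therefore
$$
\frac{\Psi^R_{rs}\,\mu_{n,rs}}{\langle\Psi^R,\mu_n\rangle}+O_R(\delta)+o_P(1),\qquad \langle\Psi,\mu\rangle=\sum_{r,s}\Psi_{rs}\mu_{rs}. \tag{14}
$$
Write $\Omega_t$ for the matrix with entries $(\tilde\omega_{rs})^t$. The same calculation for the link $e$ itself gives
$$
F^{a,\delta}[S,e]=\log\langle\Omega_{j(e)},\mu_n\rangle+O_S(\delta)+o_P(1). \tag{15}
$$

On the other hand, (P) says that the planted copy of $S_R$ looks like a uniformly chosen copy. The profile records the fraction of copies in which $(g_u,g_v)=(r,s)$. Call the value of this fraction at $a$ by the name $a_R(r,s)$. Its denominator is $\pi_{S_R}>0$, since otherwise $a$ would stay at a positive distance from all profiles of $G$ and could not be a phase. By Step 1, the $Q$-weighted mean of (14) is $a_R(r,s)+O_R(\delta)+o(1)$.

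It follows that every limit law of $\mu_n$, under the probability weighted by $Q$, satisfies the equations
$$
E\Big(\frac{\Psi^R_{rs}\,\mu_{rs}}{\langle\Psi^R,\mu\rangle}\Big)=a_R(r,s)\qquad\text{for all }R,r,s, \tag{16}
$$
up to errors $O_R(\delta)$ whose constants do not depend on $W'$ or $Q$. The laws of probability matrices with entries at least $c_S$ form a weakly compact set. As $\delta\to0$, all these limit laws therefore approach the set of exact solutions of (16), which in particular is nonempty.

By (15), it remains to show that all exact solutions give the same value of $E\log\langle\Omega_{j(e)},\mu\rangle$. That value will be $\Gamma(a;S,e)$.

*Step 3: analytic continuation.* Call a quantity *determined* if it is the same for all exact solutions. By (16), $E(\mu_{rs}/\langle\Psi,\mu\rangle)$ is determined whenever $\Psi$ has positive entries and is a limit of positive multiples of gadget weights. Call such a matrix *attainable*.

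We use curves of matrices $\Xi_t$ of two kinds:

- entrywise powers of a positive matrix;
- sums $\Xi_\infty+\sum_i\rho_i^tC_i$ with finitely many terms, where $\Xi_\infty$ is positive and $0<\rho_i<1$.

Suppose that $\Xi_t$ is attainable at every positive integer $t$. Then
$$
h(t)=E\Big(\frac{\langle d\Xi_t/dt,\mu\rangle}{\langle\Xi_t,\mu\rangle}\Big)
$$
is determined at these integers. It is also bounded and analytic in a half-plane $\mathrm{Re}\,t>t_0$. For the second kind of curve this is immediate. For the first, divide numerator and denominator by the $t$th power of the largest entry, and use $\mu_{rs}\ge c_S$.

A bounded analytic function on a half-plane that vanishes at all large integers is zero, because these zeros violate the Blaschke condition. Hence $h(t)$ is determined for all large real $t$. If $\Xi_t$ has positive entries for every $t\ge0$, then $h$ is real analytic along $[0,\infty)$, and so is determined there too. Where the entries are positive, $h$ is the derivative of $E\log\langle\Xi_t,\mu\rangle$.

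With repeated links, $\Omega_j$ is the weight of one link of multiplicity $j$. Since $\langle\Omega_0,\mu\rangle=1$, integrating $h$ along the curve $\Omega_t$ determines $E\log\langle\Omega_{j(e)},\mu\rangle$, as required.

With single links we use paths instead. Put $D=\mathrm{diag}(\tilde\gamma_r^{-1/2})$ and $z=D\phi$, where $\phi$ is the unit Perron vector of $M$. A path of $l$ links from $u$ to $v$ has weight $DM^lD$, and $\lambda_1^{-l}DM^lD\to zz^{\mathsf T}$. In the same way, a long path hanging from $u$ contributes in the limit a factor proportional to $z_r$.

Join $u$ and $v$ by one long path, and hang $t-1$ more from each. This shows that the matrix with entries $(z_rz_s)^t$ is attainable for each integer $t\ge1$. Integrating from $0$ to $1$ along this curve determines $E\log\langle zz^{\mathsf T},\mu\rangle$.

Next consider the curve
$$
\Xi_t=\lambda_1^{-1-2t}DM(M^2)^tD=zz^{\mathsf T}+\sum_i\rho_i^tC_i ,
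$$
where the $\rho_i$ are the numbers in (R2). Paths of odd length make it attainable at the integers, and $\Xi_0=\tilde\omega/\lambda_1$. Define the bounded random variables $X_i=\langle C_i,\mu\rangle/\langle zz^{\mathsf T},\mu\rangle$. Integrating $h$ from $t$ to infinity determines
$$
E\log\Big(1+\sum_i\rho_i^tX_i\Big) \tag{17}
$$
for all large $t$. We need its value at $t=0$.

Under (R1) the whole curve is positive, so (17) is determined at $t=0$. Under (R2), expand (17) for large $t$ as an absolutely convergent series in the exponentials $(\prod_i\rho_i^{l_i})^t$. Their bases are distinct, so every coefficient is determined. Each coefficient is a fixed nonzero multiple of a mixed moment of the $X_i$. The joint law of these bounded variables is therefore determined, and with it (17) at $t=0$.

In either case $E\log\langle\tilde\omega,\mu\rangle$ is determined. This proves (13).

*Step 4: the remaining properties.* If phases $a_l$ converge to $a$, any limit point of solutions of (16) for $a_l$ is a solution for $a$. This gives continuity. Relabeling the blocks merely permutes the equations, so (a) holds.

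Changing the types $\xi_v$ leaves the links of $G^S$ as they are and changes the penalty by $O_S(\delta)$. So (b) follows from (13).

For (c), reveal the links at the chosen neighbor of $v$ in $G^S$. With probability tending to one, it has no other link to the pattern, and its remaining links have limiting law $P_y$. Given that they equal $b$, the graph is $G^{S^b}$, up to isomorphism and $o(1)$ in total variation. Now apply (13) with $Q=1$ and bounded convergence. ∎

## Appendix D. Behavior of the Log-Likelihood under an Arbitrary Kernel

*Proof of Theorem 1.* We treat one model at a time, since limits in the sense of Appendix B hold jointly.

First consider $\sum_ud_u\log d_u$. If the degrees are truncated at a fixed level, this statistic is Lipschitz, and $U[S,e]$ is a constant determined by the pattern. By Lemmas 2 and 3, its limit has a constant gradient and so is linear. Degrees have uniformly exponential tails. So the first inequality in (9), applied to the truncation error, shows that its variance divided by $n$ tends to zero uniformly as the level grows. Hence $\sum d_u\log d_u$ has a linear limit. Its slope can be added to all the slopes below, and by Lemma 1 it suffices to treat $F$.

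Pass to a subsequence along which $I_n\to I$. If $I(a)>0$, the Gibbs mean of $\exp\{-n\,\mathrm{dist}(\alpha,a)\}$ is
$$
\exp(F^a-F)=\exp\{-nI(a)+o_P(n)\}.
$$
So the ball of radius $I(a)/2$ about $a$ has vanishing Gibbs probability. By compactness, the set of phases is nonempty, and each of its neighborhoods has Gibbs probability tending to one in probability.

Define the slopes by
$$
c_i(a)=\sum_{S,e}\varpi_i(S,e)\,\Gamma(a;S,e).
$$
Each $c_i$ is continuous on the compact set of phases and is unchanged by relabeling.

Fix an integer $J$. By Lemmas 3 and 4, each phase $a$ has a $\delta>0$ such that
$$
\limsup_n|E(Q\,D_iF^{a,\delta})-c_i(a)|\le1/J
$$
for all $i\le J$ and all tilts. Cover the phases by finitely many of the corresponding open balls, with centers $a_l$ and radii $\delta_l$. Each penalty vanishes on its own ball. So, with probability tending to one,
$$
F=\max_lF^{a_l,\delta_l}+O_J(1).
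$$

Take a diagonal subsequence, over all $J$, along which $F$ and the $F^{a_l,\delta_l}$ have limits $\Phi$ and $\Phi_l$. Arrange also that $n^{-1/2}E(F^{a_l,\delta_l}-F)$ tends to some $\tau_l\in[-\infty,0]$. By Lemma 2(c), almost surely,
$$
\Phi=\max_l(\tau_l+\Phi_l),\qquad|\partial_i\Phi_l-c_i(a_l)|\le1/J\quad(i\le J). \tag{18}
$$

Let $a^{(J)}$ be the center that attains the maximum at $Z$. Let $h$ be a rational vector supported on the first $J$ coordinates. The laws of $Z+h$ and $Z$ are equivalent, so (18) also holds at $Z+h$. Integrating the gradient bound along the segment gives, almost surely,
$$
\Phi(Z+h)\ge\Phi(Z)+\langle c(a^{(J)}),h\rangle-\|h\|_1/J .
$$
Let $J\to\infty$, and take a limit point $a$ of the $a^{(J)}$, which may depend on $Z$. Almost surely, for all finitely supported rational $h$,
$$
\Phi(Z+h)\ge\Phi(Z)+\langle c(a),h\rangle. \tag{19}
$$
Letting $h$ tend to zero from both sides along each coordinate shows that $\nabla\Phi(Z)=c(a)$.

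Adding (19) for $h$ and $-h$ shows that $\Phi$ has nonnegative second differences. The same is true of $E(\Phi\mid Z_1,\dots,Z_J)$, which therefore, by mollification, equals a convex function almost everywhere. These conditional expectations converge to $\Phi$ in $L^2$, so $\Phi$ is convex.

For the last claim in (i), we use the inequality of Ehrhard (1983). It says that if two convex sets have standard Gaussian measures at least $\Pr(Z_1\le t)$ and $\Pr(Z_1\le t')$, then their Minkowski average has measure at least $\Pr\{Z_1\le(t+t')/2\}$. Apply it to sublevel sets of a convex function. It shows that the quantile of that function at level $\Pr(Z_1\le t)$ is convex in $t$. This property is preserved under convergence in distribution, which proves (i).

For (ii), let $c$ be a slope with $\Pr(\nabla\Phi=c)>0$. It is square-summable because $E\|\nabla\Phi\|^2<\infty$. Put $\Phi_c=\Phi-\langle c,Z\rangle$, and let $\tau_c$ be its essential infimum. Fix $t>\tau_c$, and consider the event that $\Phi_c(Z+h)<t$ for some finitely supported rational $h$. It has positive probability and is invariant under such shifts. It is therefore a tail event up to a null set, and so has probability one.

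On the event $\nabla\Phi=c$, (19) says that $\Phi_c(Z)\le\Phi_c(Z+h)$ for all these $h$. Hence $\Phi_c(Z)=\tau_c$ there, and $\tau_c$ is finite. Thus $\Phi\ge\tau_c+\langle c,Z\rangle$ almost surely, with equality when $\nabla\Phi=c$. Countably many such events cover the space up to a null set, which proves (ii). Part (iii) follows because $E\Phi=0$. ∎

## Appendix E. Behavior of the Log-Likelihood Ratio under a Generic Kernel

We first show that, for a generic kernel, the links at a node form a complete statistic for its type.

**Lemma 5.** *Let $W$ be as in (5). For almost every $V$, the only bounded function $\varphi$ with $\sum_bP_y(b)\varphi(b)=0$ for all types $y$ is $\varphi=0$.*

*Proof.* Choose distinct types $y_l$ along which the rows $W^0(y_l,\cdot,\cdot)$ converge pointwise, to $w^0$ say. Fix a finite set of pairs $(y',j)$. For large $l$, the restrictions of the rows $V(y_l,\cdot,\cdot)$ to this set are independent and uniform. So, almost surely, every function $w$ with $w^0\le w\le w^0+\epsilon$ is a pointwise limit of rows of $W$.

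The Poisson law with intensities $p_{y'}q_jw(y',j)$ is continuous in total variation under bounded pointwise convergence of $w$. Hence $\varphi$ has mean zero under this law for every $w$ in the cube.

Vary $w$ on a finite set $\mathcal I$ of pairs, and hold it fixed elsewhere. Apart from a positive factor, the mean of $\varphi$ is an entire power series in the varied coordinates. It vanishes on an open set, so all its coefficients vanish. Thus $E\varphi(b+b')=0$ for every multiset $b$ supported on $\mathcal I$, where $b'$ is the Poisson multiset outside $\mathcal I$. As $\mathcal I$ increases to the set of all pairs, $b'$ is empty with probability tending to one. Hence $\varphi(b)=0$. ∎

*Proof of Theorem 2.* For each model, put $f_n(W)=n^{-1}E_WF$. Coupling the links gives
$$
|f_n(W)-f_n(W')|\le C\sum_{y,y',j}p_yp_{y'}\,jq_j\,|W(y,y',j)-W'(y,y',j)| .
$$
The $f_n$ are therefore bounded and equicontinuous on the compact cube of kernels (5). Given any sequence of values of $n$, take a subsequence along which they converge uniformly, to $f$ say, for every model.

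The function $f$ is Lipschitz in each coordinate. By the theorems of Lebesgue and Fubini, all its partial derivatives exist at almost every $W$. Fix such a $W$ at which Condition R and the conclusion of Lemma 5 hold, and at which all entries of $V$ lie in $(0,1)$. Take any further subsequence along which the phases are defined. We show that they all have the same $\Gamma$.

Fix $(y,y',j)$, and let $W^t$ be $W$ with $t$ added to this entry and its symmetric counterpart. Differentiating the Poisson probabilities gives, for a Lipschitz statistic $U$,
$$
\frac d{dt}\,n^{-1}E_{W^t}U=(1-n^{-1})\,\pi\,E_{W^t}(\Delta_{(12,j)}U\mid x_1=y,\,x_2=y'). \tag{20}
$$
Here $\pi=p_yp_{y'}q_j$ if $y\ne y'$, and half of this if $y=y'$.

Write $\Gamma_j(a;b,b')$ for the value of $\Gamma$ on the two-node pattern with a link of multiplicity $j$ and outside links $b,b'$. By Lemma 4(b), it does not depend on the types of the two nodes. Put
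$$
\bar\Gamma(a)=\sum_{b,b'}P_y(b)P_{y'}(b')\,\Gamma_j(a;b,b').
$$

Apply (20) to $F^{a,\delta}$ and integrate from $0$ to $t=\pm\delta^3$, using (13) for the integrand. We have $F\ge F^{a,\delta}$ at $W^t$, and (12) holds at $W$. Letting $n\to\infty$ gives
$$
f(W^t)-f(W)\ge t\,\pi\,\bar\Gamma(a)-o(|t|)\qquad(t\to0).
$$
Both signs of $t$ are allowed, and $f$ is differentiable in this coordinate. So $\pi\bar\Gamma(a)$ equals the partial derivative of $f$, whichever phase $a$ we chose.

Now take two phases $a,a'$, and put $\mathcal D(S,e)=\Gamma(a;S,e)-\Gamma(a';S,e)$. For a fixed multiplicity of $e$, this is bounded. We prove that it vanishes by induction on the number of nodes of $S$.

For two nodes, we have just shown that its mean under $P_y\times P_{y'}$ is zero for all $y,y'$. Applying Lemma 5 once to each node gives $\mathcal D=0$.

A larger connected pattern has a leaf that is not an endpoint of $e$. Say it is joined to $v$ with multiplicity $j$. For each type $y$, form a smaller pattern $S_y$ by removing the leaf and adding $(y,j)$ to $b_v$. By the induction hypothesis and Lemma 4(c),
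$$
0=\mathcal D(S_y,e)=\sum_bP_y(b)\,\mathcal D(S_y^b,e).
$$
By Lemma 4(b), $\mathcal D(S_y^b,e)$ does not depend on $y$. Lemma 5 shows that it vanishes for every $b$. In particular $\mathcal D(S,e)=0$.

All phases thus have the same slope, and Theorem 1(iii) makes every joint limit Gaussian, with convergence of covariances. Along the subsequence that defines $f$, the distance in Theorem 2 therefore tends to zero for almost every $V$. Since every sequence has such a subsequence, the distance tends to zero in probability. Taking a difference of coordinates gives the statement about $\Lambda$. ∎

*Proof of Corollary 1.* By Lemma 1 we may replace $\Lambda$ with $U=\sum d_u\log d_u+F_1-F_0$, where $F_0$ and $F_1$ are the two free energies. The upper bound on the variance follows from (9).

Suppose that $\mathrm{var}(U)=o(n)$ along a subsequence. Identity (11) with $K$ empty requires only integrability and permutation invariance. It shows that the mean of $\Delta^TU$, given the types on $T$, tends to zero for every tree $T$. These conditional means are bounded for each $T$, so $E\Delta^TU\to0$.

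Take a star with links $e,e_1,\dots,e_l$ of multiplicity one. Then
$$
\Delta_eU(G+e_1+\dots+e_l)=\sum_{T\ni e}\Delta^TU(G),
$$
where $T$ runs over its substars. The mean of the right side tends to zero. The left side is at least $\log(l+1)-C$, because the center has degree at least $l$ and the free energies are Lipschitz. For large $l$ this is a contradiction, which proves the lower bound.

The Gaussian limits in the proof of Theorem 2 are therefore nondegenerate for $\Lambda$, and the convergence of distribution functions is uniform. ∎
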